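# A Randomized Trust-Region Method for Bound- and Convex-Constrained Optimization with Hölder Continuous Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized trust-region method that evaluates only gradients and applies to boxes and other closed convex sets. Assume that the objective is bounded below and that its Hessian is bounded and Hölder continuous with exponent $\nu\in(0,1]$, with known constants. For $2\le q\le\infty$, the method brings the $\ell_q$ norm of the reduced gradient below $\varepsilon$, with high probability, within
$$\mathcal O\big(\varepsilon^{-(2+\theta)/(1+\theta)}\big),\qquad \theta=\min\{\nu,\ 1/2-1/q\},$$
evaluations, up to logarithms of $1/\varepsilon$ and of the dimension. The exponent is below $2$ for every $q>2$. For $\nu\le1/2-1/q$ it equals the exponent of regularized Newton methods with exact Hessians. We prove that it is optimal in high dimension. For $\nu\le 1/2-1/q$ this holds on boxes, even for methods using all derivatives. For larger $\nu$ it holds on polytopes, for methods using values and gradients.

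**Keywords** Bound-constrained optimization · Trust-region method · Randomized algorithm · Complexity analysis · Lower bounds

**Mathematics Subject Classification** 90C30 · 90C60 · 65K05

## 1 Introduction

The problem studied here is
$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathbf x,\tag{1.1}$$
where $f$ is smooth and possibly nonconvex, with **gradient** $g(x)$ and **Hessian** $G(x)$. The motivating feasible set is a box $\mathbf x=[\underline x,\overline x]\subseteq\mathbb R^n$, but any known nonempty closed convex set is allowed. Cost is measured by the number of evaluations at feasible points, in exact arithmetic.

### 1.1 Related Work

Several methods for bound constraints come with worst-case guarantees:

- **BCASTR** by Kimiaei [15] is an active set trust-region method. Its main result [15, Theorem 5.5] states that, for a bounded Hessian, $\mathcal O(\varepsilon^{-2})$ gradients suffice to bring the maximum norm of the reduced gradient below $\varepsilon$. This is the theorem we improve.
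- The **Newton-CG methods** of O'Neill and Wright [20] and Xie and Wright [23] exploit a Lipschitz Hessian. Their optimality conditions are relaxed near the bounds and do not imply that the reduced gradient is at most $\varepsilon$.
- The **active set Newton-MR methods** of Birgin et al. [4] use second-order information within faces of the box.

Our tools also have precedents. Estimating a vector in the maximum norm from random measurements goes back to Mathé [18] and Charikar et al. [8]. Estimating differences on nested time scales is the idea of nested variance reduction [26]. Chains joined by flat gates are taken from Carmon et al. [5]. Gaussian matrices with a planted direction were used for query lower bounds by Simchowitz et al. [21]. Proposition 5.4 is a soft covering argument in the sense of Wyner [22].

### 1.2 Critical Measure

Throughout, $q\in[2,\infty]$, $1/q+1/q'=1$, and
$$\alpha:=\tfrac12-\tfrac1q\in[0,\tfrac12].$$
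Unmarked norms are Euclidean norms or the operator norms they induce, so $\|v\|_q\le\|v\|\le\|v\|_{q'}$. For a matrix $E$, we write $|E|_{\max}$ for its largest entry in modulus and $\|E\|_{q'\to q}$ for its norm from $\ell_{q'}$ to $\ell_q$. The letters $c_0$ and $C$ denote positive absolute constants, which may change between occurrences.

Let $\mathcal N(x)$ be the normal cone of $\mathbf x$ at $x$, and put
$$\operatorname{crit}(x,c):=\min\{\|c+v\|_q\mid v\in\mathcal N(x)\}.$$
A feasible $x$ is **$\varepsilon$-critical** if $\operatorname{crit}(x,g(x))\le\varepsilon$.

On a box the minimum is taken componentwise, and $\operatorname{crit}(x,g(x))=\|g^{\rm red}(x)\|_q$. Here the **reduced gradient** $g^{\rm red}$ is obtained from $g$ by setting to zero the positive components at active lower bounds and the negative components at active upper bounds. Thus $q=\infty$ gives the criterion of [15], and finite $q$ gives a stronger one.

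The function $\operatorname{crit}(x,\cdot)$ is $1$-Lipschitz in $\ell_q$. By Hölder's inequality, every $\varepsilon$-critical $x$ satisfies
$$g(x)^T(y-x)\ge-\varepsilon\|y-x\|_{q'}\quad\text{for all }y\in\mathbf x.\tag{1.2}$$

### 1.3 Trust-Region Method

At a feasible point $x$ we use the **model**
$$\mathcal Q(y):=f(x)+g(x)^T(y-x)+\tfrac12(y-x)^TB(y-x)$$
on the **trust region** $\{y\in\mathbf x\mid\|y-x\|_{q'}\le\Delta\}$. The symmetric matrix $B$ may be indefinite. The constant $f(x)$ is never computed.

### 1.4 Overview of the New Method

The method rests on three observations:

- The matrix $B$ has to be accurate only in the norm $\|\cdot\|_{q'\to q}$.
- From $m$ random products, a symmetric matrix of known spectral bound can be recovered in this norm with relative error about $m^{-\alpha}$. The dimension enters only through a logarithm.
- A $\theta$-Hölder Hessian changes by $\mathcal O((m\Delta)^\theta)$ during $m$ steps. If $\theta\le\alpha$, spending $m$ products on this change leaves an error of about $\Delta^\theta$. An exact Hessian incurs an error of the same order within one trust region.

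Section 2 contains the assumptions and the matrix estimator. Section 3 constructs the step, and Sect. 4 states the algorithm. Section 5 proves the upper bound (Theorem 5.1) and the lower bounds for boxes (Theorem 5.2) and polytopes (Theorem 5.7). Section 6 comments on implementation, and Sect. 7 concludes.

## 2 Complexity

### 2.1 Known Complexity

The following bounds concern Euclidean criteria, so the upper bounds among them apply to all $q\ge2$.

- **Gradients, with constraints.** The dimension-free bound is $\mathcal O(\varepsilon^{-2})$. Hamaguchi et al. [14] show that deterministic methods cannot improve it, even for quadratics on a known polytope. For a Lipschitz Hessian, Doikov and Grapiglia [11] obtain $\mathcal O(n+n^{1/2}\varepsilon^{-3/2})$.
- **Gradients, without constraints.** For a $\nu$-Hölder Hessian, Marumo and Takeda [17] obtain the exponent $(4+3\nu)/(2+2\nu)$. For $\nu=1$ this is $7/4$ [16], which is optimal [24, 25]. Bounds of order $n^{1/3}\varepsilon^{-3/2}$ appear in [1, 19].
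- **Exact Hessians.** Regularized Newton methods attain the exponent $(2+\nu)/(1+\nu)$ [13]. See [6] for convex constraints and a related critical measure, and [7] for a general account.

Up to logarithms, Theorem 5.1 improves both constrained gradient bounds for every $q>2$. In the maximum norm its exponent is also below the unconstrained one, for every $\nu\in(0,1]$. This does not conflict with the Euclidean lower bounds.

### 2.2 Some Auxiliary Results

The assumptions involve known constants $D,L,M>0$ and $\nu\in(0,1]$.

**(A1)** $f$ is twice continuously differentiable near $\mathbf x$, and $f(x^0)-\inf_{\mathbf x}f\le D$ at the initial point $x^0\in\mathbf x$.

**(A2)** $\|G(x)\|\le L$ for $x\in\mathbf x$.

**(A3)** $\|G(x)-G(y)\|\le M\|x-y\|^\nu$ for $x,y\in\mathbf x$.

Assumption (A3) is not made in [15]. Theorem 5.2 shows that under (A1) and (A2) alone the exponent $2$ cannot be lowered.

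Put $\kappa:=LD/\varepsilon^2$. A minimum is at most any weighted geometric mean, so for each $\theta\in[0,\nu]$,
$$\|G(x)-G(y)\|\le H_\theta\|x-y\|^\theta,\qquad H_\theta:=(2L)^{1-\theta/\nu}M^{\theta/\nu}.\tag{2.1}$$

Let $P$ be the orthogonal projector onto the linear space parallel to the affine hull of $\mathbf x$. For the upper bound we replace $f(x)$ by $f(x^0+P(x-x^0))$. This preserves the values on $\mathbf x$. It also preserves the critical measure, because $\mathcal N(x)+\ker P=\mathcal N(x)$. The new function satisfies (A2) and (A3) on the convex set $\mathbf x+\ker P$, which has interior points. Each of its gradients there costs one evaluation at a feasible point.

**Proposition 2.1** *Under (A1)–(A3), for $x\in\mathbf x$ and $s\ne0$, two gradient evaluations give $G(x)s$ to any prescribed accuracy.*

*Proof* Take a closed ball with center $\widehat x$ and radius $\varrho>0$ in $\mathbf x+\ker P$. For $h\in(0,1]$, this set contains $x_h:=x+h(\widehat x-x)$ and $x_h+h\varrho s/\|s\|$. By (A3), the vector
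$$\frac{\|s\|}{h\varrho}\Big(g\big(x_h+h\varrho s/\|s\|\big)-g(x_h)\Big)$$
differs from $G(x)s$ by at most $Mh^\nu(\|\widehat x-x\|+\varrho)^\nu\|s\|$. Choose $h$ small enough. $\square$

Let $E$ be a symmetric matrix with $\|E\|\le\omega$ whose products with vectors can be approximated in this way. Given $\Lambda\ge1$, the estimate $\widehat E=\mathbf{EST}(E,\omega,m)$ is defined as follows.

- If $m\ge n$, compute the $n$ columns of $E$ and symmetrize. This gives any prescribed spectral accuracy.
- If $m<n$, draw independent uniform $s^1,\dots,s^m\in\{\pm1\}^n$ and put $t:=\omega\sqrt{\Lambda/m}$. Compute $y^i$ with $\|y^i-Es^i\|_\infty\le t/2$, and form $Y:=m^{-1}\sum_iy^i(s^i)^T$. Return a symmetric $\widehat E$ with
$$\|\widehat E\|\le2\omega,\qquad|\widehat E-Y|_{\max}\le4t,\tag{2.2}$$
or return $0$ if there is none.

**Proposition 2.2** *If $m<n$, then with probability at least $1-2n^2e^{-\Lambda}$,*
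$$\|\widehat E-E\|_{q'\to q}\le6\sqrt\Lambda\,\omega\,m^{-\alpha}.$$

*Proof* With exact products, entry $(a,b)$ of $Y-E$ would be
$$\frac1m\sum_{i=1}^m\sum_{j\ne b}E_{aj}s^i_js^i_b .$$
Given the signs $s^i_b$, this is a sum of independent signs whose squared coefficients add up to at most $\omega^2/m$. By Hoeffding's inequality, its modulus exceeds $\sqrt2\,t$ with probability at most $2e^{-\Lambda}$. Including the errors in the products, $|Y-E|_{\max}\le2t$ with the stated probability.

In that event $E$ satisfies (2.2), so a solution exists, and
$$\|\widehat E-E\|\le3\omega,\qquad|\widehat E-E|_{\max}\le6t.$$
The Riesz–Thorin theorem [3, Theorem 1.1.1], applied between $\ell_2\to\ell_2$ and $\ell_1\to\ell_\infty$, gives $\|X\|_{q'\to q}\le\|X\|^{1-2\alpha}|X|_{\max}^{2\alpha}$ for every matrix $X$. Hence the error is at most $6\omega(\Lambda/m)^\alpha$. $\square$

## 3 Enforcing a Good Agreement

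The reduced gradient is discontinuous, and a large value does not guarantee a large decrease. In particular, we cannot use [15, Proposition 2.4(iii)], which bounds it by the length of the projected gradient step. That bound fails for $f(x)=x$ on $[0,\infty)$ at $x=1/2$. We certify criticality at the end point of the step instead.

The procedure $\mathbf{STEP}(x,B,\Delta)$ sets $y:=x$ and $\beta:=\|B\|+\varepsilon/\Delta$, and repeats the following.

1. With $c:=\nabla\mathcal Q(y)$, find a solution $d$ of the convex problem
$$\min\ c^Td+\tfrac\beta2\|d\|_{q'}^2\quad\text{s.t.}\quad y+d\in\mathbf x.\tag{3.1}$$
2. If $\|d\|_{q'}\le\varepsilon/(4\beta)$, return $x^+:=y+d$.
3. Otherwise replace $y$ by $y+td$. Here $t\in(0,1]$ is the largest value for which the total $\ell_{q'}$ length of all moves is at most $\Delta/2$. If that total now equals $\Delta/2$, return $x^+:=y$.

**Proposition 3.1** *STEP ends after at most $1+2\beta\Delta/\varepsilon$ passes, with $x^+\in\mathbf x$ and $\|x^+-x\|_{q'}\le\Delta$. Suppose that*
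$$\|G(y)-B\|_{q'\to q}\le\frac{\varepsilon}{8\Delta}\quad\text{for all }y\text{ in the trust region}.\tag{3.2}$$
*Then $x^+$ is $\varepsilon$-critical or $f(x^+)\le f(x)-3\varepsilon\Delta/64$.*

*Proof* Each pass except the last moves by more than $\varepsilon/(4\beta)$, which bounds the number of passes. The total length is at most $\Delta/2+\varepsilon/(4\beta)\le\Delta$.

*Case 1: STEP returns in line 2.* Every subgradient of $\frac12\|\cdot\|_{q'}^2$ at $d$ has $\ell_q$ norm $\|d\|_{q'}$. The optimality condition of (3.1) therefore gives $\operatorname{crit}(x^+,c)\le\beta\|d\|_{q'}\le\varepsilon/4$. Moreover,
$$\|\nabla\mathcal Q(x^+)-c\|_q=\|Bd\|_q\le\varepsilon/4,\qquad\|g(x^+)-\nabla\mathcal Q(x^+)\|_q\le\varepsilon/8,$$
the second bound by (3.2). Thus $x^+$ is $\varepsilon$-critical.

*Case 2: STEP returns in line 3.* In each pass, $t=1$ minimizes $tc^Td+\frac\beta2t^2\|d\|_{q'}^2$ on $[0,1]$. Hence $c^Td\le-\beta\|d\|_{q'}^2$, and for $t\in(0,1]$,
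$$\mathcal Q(y+td)-\mathcal Q(y)\le-\tfrac\beta2t\|d\|_{q'}^2\le-\tfrac\varepsilon8\|td\|_{q'}.$$
Summing gives $\mathcal Q(x^+)\le f(x)-\varepsilon\Delta/16$. Since $\|x^+-x\|_{q'}\le\Delta/2$, Taylor's formula and (3.2) give $f(x^+)\le\mathcal Q(x^+)+\varepsilon\Delta/64$. $\square$

With $B=0$ and $\Delta=\varepsilon/(8L)$, this recovers the bound $\mathcal O(1+\kappa)$ under (A1) and (A2). A better matrix $B$ allows a larger radius.

## 4 The Improved Trust-Region Algorithm

Choose $\theta\in[0,\nu]$ and a failure probability $\eta\in(0,1)$. Put $H:=H_\theta\,n^{\max\{\theta-\alpha,0\}}$ and
$$U:=1+H^{\frac1{1+\theta}}D\,\varepsilon^{-\frac{2+\theta}{1+\theta}}+\min\big\{n,\ \kappa^{\frac1{1+\alpha}}\big\}.\tag{4.1}$$
Let $J$ be the smallest positive integer such that $K:=2^J$ and $\Lambda:=\log(2n^2K/\eta)$ satisfy
$$K\ge4000\,UJ\sqrt\Lambda.\tag{4.2}$$
The radius is $\Delta:=32D/(\varepsilon K)$. Calls of EST with $m\ge n$ use the accuracy $H\Delta^\theta$.

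> **Algorithm 1 DSTR** – dyadically sketched trust-region method
>
> **Input:** $\mathbf x$, $x^0$, $\varepsilon$, and the parameters above.
>
> **For** $\ell=0,1,\dots,K$:
>
> 1. **Stopping test.** Compute $g(x^\ell)$. If $x^\ell$ is $\varepsilon$-critical, return it. Otherwise, if $\ell=K$, report failure.
> 2. **Model update.** If $\ell=0$, set $B^0:=\mathbf{EST}(G(x^0),L,K)$. Otherwise let $m$ be the largest power of two dividing $\ell$, and set
> $$B^\ell:=B^{\ell-m}+\mathbf{EST}\big(G(x^\ell)-G(x^{\ell-m}),\ H_\theta(m\Delta)^\theta,\ m\big).$$
> 3. **Step.** Set $x^{\ell+1}:=\mathbf{STEP}(x^\ell,B^\ell,\Delta)$.

Hessians are accessed only through the gradient differences of Proposition 2.1. Every call of EST uses fresh random signs.

## 5 Complexity Analysis and Its Limits

### 5.1 The Upper Bound

**Theorem 5.1** *Suppose that (A1)–(A3) hold on a closed convex set. Let $q\in[2,\infty]$, $\theta\in[0,\nu]$, $\varepsilon>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, DSTR returns an $\varepsilon$-critical point. It uses at most*
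$$C\,U\log^{5/2}(2nU/\eta)$$
*gradient evaluations, all at feasible points, where $U$ is given by (4.1).*

*Proof* By Proposition 3.1, $\|x^\ell-x^{\ell-m}\|\le m\Delta$ always holds. By (2.1), every spectral bound passed to EST is therefore valid. The matrix in each call is determined before the signs of that call are drawn. There are at most $K$ calls, and each fails with conditional probability at most $2n^2e^{-\Lambda}=\eta/K$. Assume that none fails.

Put $\delta:=32\varepsilon U/(K\Delta)$. Since $32U\le K$,
$$\frac{H\Delta^{1+\theta}}{\varepsilon}\le\Big(\frac{32U}K\Big)^{1+\theta}\le\frac{32U}K,$$
that is, $H\Delta^\theta\le\delta$. We claim that every call has error at most $6\sqrt\Lambda\,\delta$ in the norm $\|\cdot\|_{q'\to q}$. This is clear for calls with $m\ge n$. Two cases remain.

*Case 1: $\ell\ge1$ and $m<n$.* By Proposition 2.2, the error is at most
$$6\sqrt\Lambda\,H_\theta\Delta^\theta m^{\theta-\alpha}\le6\sqrt\Lambda\,H\Delta^\theta\le6\sqrt\Lambda\,\delta.$$

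*Case 2: $\ell=0$ and $K<n$.* Then $U<n$, so $\kappa\le U^{1+\alpha}$ by (4.1). The error is at most $6\sqrt\Lambda\,LK^{-\alpha}$, and
$$LK^{-\alpha}=\frac\varepsilon\Delta\cdot\frac{32\kappa}{K^{1+\alpha}}\le\frac\varepsilon\Delta\cdot\frac{32U}K=\delta .$$

Passing from $\ell$ to $\ell-m$ deletes one nonzero binary digit. Hence, for $\ell<K$, the matrix $B^\ell-G(x^\ell)$ is a sum of at most $J+1$ such errors. For $y$ in the trust region at $x^\ell$, (2.1) and (4.2) give
$$\|G(y)-B^\ell\|_{q'\to q}\le\delta+6(J+1)\sqrt\Lambda\,\delta\le13J\sqrt\Lambda\,\delta\le\frac{416}{4000}\cdot\frac\varepsilon\Delta .$$
Thus (3.2) holds in every iteration. If none of $x^1,\dots,x^K$ were $\varepsilon$-critical, $f$ would decrease by at least $3K\varepsilon\Delta/64=3D/2$. This contradicts (A1).

It remains to count evaluations. The stopping tests use at most $K+1$ gradients, and $B^0$ uses at most $2K$. An update with parameter $m$ uses at most $4m$. Each value $m=2^j$ with $j<J$ occurs at most $K/2^{j+1}$ times, so the updates use at most $2JK$ gradients.

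Let $\mathcal L:=\log(2nU/\eta)$. A power of two of size $CU\mathcal L^{3/2}$ satisfies (4.2) when $C$ is large. Hence $K=\mathcal O(U\mathcal L^{3/2})$ and $J=\mathcal O(\mathcal L)$. $\square$

For fixed $L,M,D$ and $\varepsilon\le1$, the theorem gives the following bounds, up to logarithms.

| Smoothness | Choice of $\theta$ | Gradient evaluations |
|---|---|---|
| $\nu\le1/2-1/q$ | $\nu$ | $\varepsilon^{-(2+\nu)/(1+\nu)}$ |
| $\nu\ge1/2-1/q$ | $\alpha$ | $\varepsilon^{-(5-2/q)/(3-2/q)}$ |
| $\nu=1$ | $1$ | $n+n^{1/4+1/(2q)}\varepsilon^{-3/2}$ |

### 5.2 A Lower Bound on Boxes

A **method** now means any randomized rule that chooses feasible query points from earlier answers. It knows $\mathbf x$, $x^0$, $\varepsilon$ and the constants. Its output counts as a query. It **fails** if none of its queries is $\varepsilon$-critical.

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. We use two elementary facts.

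**(F1)** Suppose that the $b$th term of a sum depends only on the variable blocks $b-1$ and $b$. Then the second and third derivatives of the sum have norm at most twice the largest corresponding norm of a term. Indeed, the even terms use disjoint variables, and so do the odd terms.

**(F2)** If $\|\nabla^2f\|\le a$ and $\|\nabla^3f\|\le a/\rho$ on $\mathbf x$, then (A3) holds with constant $2a\rho^{-\nu}$.

**Theorem 5.2** *Let*
$$V:=\min\big\{\kappa,\ M^{\frac1{1+\nu}}D\varepsilon^{-\frac{2+\nu}{1+\nu}}\big\}$$
*exceed a sufficiently large absolute constant, and let $q\in[2,\infty]$. There is a box of dimension at most $\kappa$ on which every method with at most $c_0V/\log V$ queries fails, with probability at least $3/4$, for some $f$ satisfying (A1)–(A3). This holds even if a query returns all derivatives of $f$. If (A3) is not required, it holds with $V=\kappa$.*

*Proof* It suffices to treat $q=\infty$. For an integer $T\ge1$ and $r>0$, let $w:=\lceil8\log(4T^2)\rceil$ and $\mathbf x:=[0,r]^{Tw}$. Split $x$ into blocks $x_1,\dots,x_T\in\mathbb R^w$. Draw independent uniform $s_1,\dots,s_T\in\{0,1\}^w$. On the box,
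$$o_b(x):=1-\|x_b/r-s_b\|_1/w\in[0,1]$$
is affine, and we extend it affinely. With $o_0:=1$, define
$$f:=-2\varepsilon rw\sum_{b=1}^T\phi(o_{b-1})\,o_b .$$

Since $\|\nabla o_b\|=1/(r\sqrt w)$, (F1) gives $\|\nabla^2f\|\le C\varepsilon/r$ and $\|\nabla^3f\|\le C\varepsilon/r^2$, with $C\ge1$. By (F2), both (A2) and (A3) hold for
$$r:=\max\big\{C\varepsilon/L,\ (2C\varepsilon/M)^{1/(1+\nu)}\big\}.$$
If (A3) is not required, omit the second entry. Let $T$ be largest with $2\varepsilon rwT\le D$. Then (A1) holds, $Tw\le\kappa$, and $T\ge c_0V/\log V$.

If $o_{b-1}=1$, moving any coordinate of $x_b$ toward its value in $rs_b$ decreases $f$ at rate at least $2\varepsilon$. By induction on $b$, every $\varepsilon$-critical point has $o_T=1$.

Consider the run in which query $t\le T$ is answered using only the first $t$ terms of $f$. Query $t$ is then independent of $s_t,\dots,s_T$. For $b\ge t$, given this query, $o_b$ is an average of $w$ independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, $o_b\ge3/4$ has probability at most $e^{-w/8}\le1/(4T^2)$.

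With probability at least $3/4$, this happens for no pair $b\ge t$. The omitted terms then vanish near each query, so the run is the true run, and it fails. Averaging yields a fixed choice of the $s_b$. $\square$

### 5.3 A Lower Bound on Polytopes

We now show that smoothness beyond $\nu=\alpha$ does not lower the exponent over general convex sets. The hard function links a sparse vector in each layer to a dense codeword in the next. The feasible set ties that codeword to the next sparse vector.

Fix $\tau:=1/32$, $\gamma:=\tau^2/100$ and $\sigma:=\gamma/16$. For integers $N\ge3$ and $\lambda\ge1$, put
$$w:=\lceil4\lambda/\sigma\rceil,\qquad k:=2Nw^4,\qquad R:=\lceil e^{\gamma k}\rceil .$$
Split the coordinates of $\mathbb R^k$ into $w$ groups of size $2Nw^3$. Let $\mathcal U$ be the set of unit vectors with exactly one nonzero entry, equal to $w^{-1/2}$, in each group. These choices give $N\le\sigma k$, $\gamma k\ge64\lambda k^{3/4}$ and $|\mathcal U|R\le e^{2\gamma k}$.

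We use three standard estimates:

- For $0<t<1$, $\Pr(|\chi^2_k-k|\ge tk)\le2e^{-kt^2/8}$.
- A standard Gaussian $k\times k$ matrix has norm above $3\sqrt k$ with probability at most $e^{-k/2}$ [9].
- Consider the sets $\{\psi>0\}$ with $\psi$ in a $v$-dimensional space of functions. For $R$ independent samples, the probability that some such set has empirical frequency differing from its probability by more than $t$ is at most $8(R+1)^ve^{-Rt^2/32}$. This is the Vapnik–Chervonenkis inequality [10, Chaps. 12–13].

**Proposition 5.3** *There are **codewords** $z_{u,i}\in\mathbb R^k$, for $u\in\mathcal U$ and $1\le i\le R$, with the following properties.*

*(i) Every codeword satisfies $|\|z\|^2/k-1|\le\tau$. Any two with different indices satisfy $|z^Tz'|/k\le\tau$.*

*(ii) For each $u$ and each polynomial $\psi$ of degree at most two, the fraction of indices $i$ with $\psi(z_{u,i})>0$ is within $e^{-\gamma k/4}$ of the standard Gaussian measure of $\{\psi>0\}$.*

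*Proof* Draw the codewords independently from the standard Gaussian law. By the chi-square bound and polarization, (i) fails with probability at most $4e^{4\gamma k-\tau^2k/8}$. Property (ii) fails with probability at most
$$8|\mathcal U|(R+1)^{(k+1)^2}\exp(-e^{\gamma k/2}/32).$$
The sum of these bounds is less than one. $\square$

Fix such codewords. For $u\in\mathcal U$, $z\in\mathbb R^k$ and a standard Gaussian $k\times k$ matrix $Z$, put
$$A(u,z):=Z(I-uu^T)+2^{-1/2}(Zu+z)u^T.\tag{5.1}$$
A family of vectors **exposes** $u$ if the orthogonal projection of $u$ onto its span has squared norm greater than $\sigma$.

**Proposition 5.4** *Fix $u,u'\in\mathcal U$. An observer, who may know $u$, $u'$ and all codewords, adaptively requests at most $N$ pairs $A\xi$, $A^T\zeta$, in such a way that the vectors $\xi$ never expose $u$. Consider two laws for $A$:*

- *$A$ is standard Gaussian;*
- *$A=A(u,z_{u',i})$ with $i$ uniform.*

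*The resulting transcripts have total variation distance at most $2^{-\lambda}$.*

*Proof* We may assume that the observer is deterministic. Consider first $A=A(u,z)$ with $z$ standard Gaussian and independent of $Z$. Then $A$ is standard Gaussian. Moreover, $z=2^{-1/2}(Au+z^\circ)$, where $z^\circ:=2^{-1/2}(z-Zu)$ is standard Gaussian and independent of $A$.

Let $\Pi$ and $\Pi'$ project onto the spans of the requested vectors $\xi$ and $\zeta$, respectively. Each round reveals the projection of $A$ onto a subspace of matrices determined by earlier answers. By induction on the rounds, given the transcript $\mathcal T$, the matrix $A$ is distributed as a known matrix plus $(I-\Pi')Z'(I-\Pi)$, with $Z'$ standard Gaussian.

Hence, given $\mathcal T$, the vector $z$ is Gaussian with some mean $\mu$ and covariance
$$\Sigma=\tfrac12\big(I+(1-\|\Pi u\|^2)(I-\Pi')\big).$$
Its density $h_{\mathcal T}$ relative to the standard Gaussian law satisfies
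$$2\log h_{\mathcal T}(z)=\|z\|^2-(z-\mu)^T\Sigma^{-1}(z-\mu)-\log\det\Sigma .$$
At most $N$ eigenvalues of $\Sigma$ equal $1/2$, and the others are at least $1-\sigma/2$. Thus $-\log\det\Sigma\le2\sigma k$. Both quadratic forms have the law $\chi_k^2$. With $h_0:=e^{2\sigma k}$, we obtain
$$\Pr\big(h_{\mathcal T}(z)>h_0\big)\le4e^{-\sigma^2k/8}.\tag{5.2}$$

By Bayes' formula, $\mathcal T\mapsto h_{\mathcal T}(z)$ is the density of the transcript for $A(u,z)$ relative to the transcript for a standard Gaussian matrix. This holds for almost every $z$. It extends to every $z$, because $h_{\mathcal T}$ is continuous and the law of $A(u,z)$ is continuous in $z$ in total variation. The second law in the statement therefore has transcript density
$$\overline h_{\mathcal T}:=\frac1R\sum_{i=1}^Rh_{\mathcal T}(z_{u',i}).$$

The superlevel sets of $h_{\mathcal T}$ are defined by quadratic polynomials. Apply Proposition 5.3(ii) to them and integrate over the levels in $(0,h_0)$. Writing $\mathbb E_z$ for the standard Gaussian mean, we get
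$$\overline h_{\mathcal T}\ge\mathbb E_z\min\{h_{\mathcal T}(z),h_0\}-h_0e^{-\gamma k/4}\ge1-\Pr\big(h_{\mathcal T}(z)>h_0\mid\mathcal T\big)-e^{-2\sigma k}.$$
The total variation distance is the mean of $(1-\overline h_{\mathcal T})_+$ under the first law. By (5.2), it is at most $4e^{-\sigma^2k/8}+e^{-2\sigma k}\le2^{-\lambda}$. $\square$

Call the pairs $(u,z_{u,i})$ **vertices**. A **random chain** consists of independent uniform vertices $(u_j,z_j)$, $1\le j\le N$, and the matrices $A_j:=A(u_j,z_{j+1})$, $j<N$, built from independent Gaussian matrices $Z_j$.

**Proposition 5.5** *(i) A fixed family of at most $N$ vectors exposes a uniform $u\in\mathcal U$ with probability at most $2^{-\lambda}$.*

*(ii) A player who knows $z_1$ plays $N-2$ rounds against a random chain. In each round the player submits $(\xi_j,\zeta_j)_{j\le N}$ and receives $A_j\xi_j$ and $A_j^T\zeta_{j+1}$ for all $j<N$. The submitted vectors $\xi_N$ expose $u_N$ with probability at most $3N2^{-\lambda}$.*

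*Proof* (i) Let $\Pi$ project onto the span of the family. Call a coordinate heavy if its column of $\Pi$ has norm at least $1/w$. There are at most $Nw^2$ heavy coordinates. If the support of $u$ contains fewer than $\lambda$ of them, then
$$\|\Pi u\|\le(\sqrt\lambda+1)/\sqrt w\le\sqrt\sigma.$$
Each group independently contributes a heavy coordinate with probability at most $1/(2w)$. Hence at least $\lambda$ groups do so with probability at most $\binom w\lambda(2w)^{-\lambda}\le2^{-\lambda}$.

(ii) Say that layer $j$ is exposed if the vectors $\xi_j$ submitted so far expose $u_j$. For $3\le j\le N$, stop the game, without answering, at the first submission that exposes layer $j-1$ or layer $j$. Let $\mathcal E_j$ be the event that layer $j$ is exposed in this stopped game.

Suppose that no $\mathcal E_j$ occurs. We claim that after round $t$ all layers $j\ge t+2$ are unexposed. By induction, layers $j-1$ and $j$ are unexposed after round $t-1$. The stopped game therefore includes submission $t$, and the claim follows. In particular, layer $N$ is never exposed.

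To bound $\Pr(\mathcal E_j)$, condition on $z_1$ and $u_1,\dots,u_N$. The matrices are then independent. Apply Proposition 5.4 to $A_{j-1}$, and then to $A_j$ if $j<N$, with an observer who simulates the other matrices. The stopping rule enforces the hypothesis of that proposition. Replacing these matrices by standard Gaussian ones thus changes $\Pr(\mathcal E_j)$ by at most $2\cdot2^{-\lambda}$.

Now remove the conditioning. After the replacement, all submissions of the unstopped game are independent of $u_j$. By (i), $\mathcal E_j$ then has probability at most $2^{-\lambda}$. Summing over $j$ completes the proof. $\square$

We now define the problem. Let $\mathcal P\subset\mathbb R^{2k}$ be the convex hull of the vertices. For $r>0$, put
$$\rho:=Nr,\qquad r_j:=r\max\{1,2^{j-N}N\}.$$
Then $r_N=\rho$, $r_j\le r_{j+1}\le2r_j$ and $\sum_jr_j\le3\rho$. A **block** has $N$ layers, and layer $j$ consists of the variables
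$$r_j\big(w^{-1/2}\xi_j,\ k^{-1/q'}\zeta_j\big),\qquad(\xi_j,\zeta_j)\in\mathcal P.\tag{5.3}$$
Since $\|u\|_1=\sqrt w$ and $\|z\|_{q'}\le k^\alpha\|z\|$, layer $j$ has $\ell_{q'}$ diameter at most $5r_j$.

The polytope $\mathbf x$ is the product of $T$ blocks, and $x^0$ is any fixed point of it. Give each block an independent random chain; the polytope does not depend on these chains. Suppressing the block index on the right-hand sides, put
$$F_b:=\rho+\frac{r_1}k z_1^T\zeta_1+\frac{\sqrt2}k\sum_{j=1}^{N-1}r_{j+1}\zeta_{j+1}^TA_j\xi_j,\qquad\Phi_b:=\phi(u_N^T\xi_N).$$
With $\Phi_0:=1$, define
$$f:=-80\varepsilon\sum_{b=1}^T\Phi_{b-1}F_b.\tag{5.4}$$

Call the instance **regular** if each of its matrices satisfies $\|A_j\|\le4\sqrt k$ and
$$\Big|\frac{\sqrt2}kz^TA_ju-\mathbf 1_{\{z=z_{j+1}\}}\,u_j^Tu\Big|\le2\tau\tag{5.5}$$
for all codewords $z$ and all $u\in\mathcal U$.

**Proposition 5.6** *The instance is regular with probability at least $1-TN2^{-\lambda}$. For a regular instance the following hold on $\mathbf x$, with $\Gamma:=Cw^4$ and $C\ge1$.*

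*(i) $-400\varepsilon T\rho\le f\le0$.*

*(ii) $\|\nabla^2f\|\le\Gamma\varepsilon N^\alpha/r$ and $\|\nabla^3f\|\le\Gamma\varepsilon N^\alpha/(r\rho)$.*

*(iii) Every $\varepsilon$-critical point has $\Phi_T=1$.*

*Proof* By (5.1), $\sqrt2z^TA_ju/k$ equals $(z^Tz_{j+1}/k)\,u_j^Tu$ plus a centered Gaussian variable of variance at most $4/k$. Note that $0\le u_j^Tu\le1$. By Proposition 5.3(i) and a union bound, (5.5) fails for a given matrix with probability at most $2e^{4\gamma k-\tau^2k/8}$. Also $\|A_j\|\le\|Z_j\|+\sqrt k$, so the norm bound fails with probability at most $e^{-k/2}$. The sum is at most $2^{-\lambda}$.

(i) Proposition 5.3(i), (5.5) and bilinearity give $0\le F_b\le5\rho$.

(ii) All derivatives are taken in the variables (5.3). The bilinear terms of $F_b$ use disjoint variables. The bound $\|A_j\|\le4\sqrt k$ gives
$$\|\nabla F_b\|\le C\sqrt{Nw}\,k^\alpha,\qquad\|\nabla^2F_b\|\le C\sqrt w\,k^\alpha/r,\qquad\nabla^3F_b=0.$$
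Moreover, $\|\nabla^i\Phi_b\|\le C(\sqrt w/\rho)^i$ for $i\le3$. The product rule, (F1) and $\rho=Nr$ yield
$$\|\nabla^2f\|\le C\varepsilon wk^\alpha/r,\qquad\|\nabla^3f\|\le C\varepsilon w^{3/2}k^\alpha/(r\rho).$$
Finally, $k^\alpha\le2N^\alpha w^2$.

(iii) Let $x$ be $\varepsilon$-critical, and suppose that $\Phi_{b-1}=1$ at $x$. Write each layer $j$ of block $b$ as a convex combination of vertices. Let $\pi_j$ be the weight of $(u_j,z_j)$, and put $\pi_0:=1$.

The derivative of $-f/(80\varepsilon r_j)$ with respect to $(\xi_j,\zeta_j)$ at $x$ is a linear functional. By (5.5) and Proposition 5.3(i), its value at a vertex $(u,z)$ is within $6\tau$ of
$$a_j\mathbf 1_{\{z=z_j\}}+a_j'\,u_j^Tu .$$
The coefficients are as follows:

- $a_1=1$, and $a_j=u_{j-1}^T\xi_{j-1}\ge\pi_{j-1}$ for $j>1$;
- $a_j'=\pi_{j+1}r_{j+1}/r_j$ for $j<N$;
- $a_N'=\phi'(u_N^T\xi_N)F_{b+1}/\rho$, where $F_{T+1}:=0$.

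In all cases $a_j'\ge0$. Hence the value at $(u_j,z_j)$ exceeds the value at every other vertex by at least $\pi_{j-1}-12\tau$.

Apply (1.2) to the point obtained by moving layer $j$ to $(u_j,z_j)$. This gives
$$80(1-\pi_j)(\pi_{j-1}-3/8)\le5 .$$
Thus $\pi_{j-1}\ge7/8$ implies $\pi_j\ge7/8$. It follows that $u_N^T\xi_N\ge7/8$, so $\Phi_b=1$. Induction on $b$ proves (iii). $\square$

**Theorem 5.7** *Fix $q\in[2,\infty]$, $\nu\in(0,1]$ with $\nu\ge\alpha$, and $L,M,D>0$. For all sufficiently small $\varepsilon$ there is a polytope of dimension at most $\kappa^2$ with the following property. Every method that makes at most*
$$c_0\,H_\alpha^{\frac1{1+\alpha}}D\,\varepsilon^{-\frac{2+\alpha}{1+\alpha}}\big/\log^4\kappa$$
*value and gradient queries fails, with probability at least $3/4$, for some $f$ satisfying (A1)–(A3).*

*Proof* Put $\rho_0:=(2L/M)^{1/\nu}$, so that $H_\alpha=2L\rho_0^{-\alpha}$. Choose $\lambda:=\lceil\log_2(20\kappa^3)\rceil$, which gives $\Gamma=\mathcal O(\log^4\kappa)$. Set
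$$N:=\big\lceil(L\rho_0/\varepsilon)^{\frac1{1+\alpha}}\big\rceil,\qquad r:=\frac{\Gamma\varepsilon N^\alpha}L,\qquad T:=\Big\lfloor\frac{\kappa}{400\,\Gamma N^{1+\alpha}}\Big\rfloor .$$
For small $\varepsilon$ we have $3\le N\le\kappa$ and $1\le T\le\kappa$. The dimension is $2kNT\le\kappa^2$. Also $400\varepsilon T\rho\le D$ and $\rho\ge\rho_0$. By Proposition 5.6 and (F2), every regular instance satisfies (A1)–(A3).

Divide the first $T(N-2)$ queries into $T$ windows of length $N-2$. Consider the run in which queries in window $b$ are answered using only the first $b$ terms of (5.4).

Chain $b$ is not used before window $b$. Within that window, the answers are determined by the earlier chains, its vector $z_1$, and the products in Proposition 5.5(ii). Hence the queries of this window expose its vector $u_N$ with probability at most $3N2^{-\lambda}$.

Each query in window $b$ is independent of every later chain. By Proposition 5.5(i), it exposes the vector $u_N$ of a given later chain with probability at most $2^{-\lambda}$.

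With probability at least $1-5T^2N2^{-\lambda}\ge3/4$, the instance is regular and none of these exposures occurs. Feasible points have $\|\xi_N\|\le1$. At every query of window $b$, we then have $u_N^T\xi_N\le\sqrt\sigma<3/4$ in the blocks $b,\dots,T$. Thus $\Phi_b,\dots,\Phi_T$ vanish near the query. The run is therefore the true run, and it fails by Proposition 5.6(iii).

Averaging gives a fixed regular instance with failure probability at least $3/4$. Finally,
$$T(N-2)\ge\frac{\kappa}{2400\,\Gamma N^\alpha}\ge\frac{c_0\,\kappa}{\log^4\kappa}\Big(\frac\varepsilon{L\rho_0}\Big)^{\frac\alpha{1+\alpha}},$$
which is the stated bound up to an absolute constant. $\square$

**Corollary 5.8** *Fix $q\in[2,\infty]$, $\nu\in(0,1]$ and $L,M,D>0$, and put $\theta:=\min\{\nu,\alpha\}$. Consider problems satisfying (A1)–(A3) on closed convex sets of dimension at most $\kappa^2$. As $\varepsilon\to0$, the optimal worst-case number of feasible value and gradient queries for finding an $\varepsilon$-critical point with probability at least $1/2$ is*
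$$H_\theta^{\frac1{1+\theta}}D\,\varepsilon^{-\frac{2+\theta}{1+\theta}},$$
*up to powers of $\log\kappa$. If $\nu\le\alpha$, the same holds when the sets are restricted to boxes.*

*Proof* Use Theorem 5.1 for the upper bound. Since $\theta\le\alpha$, the second term of (4.1) dominates for small $\varepsilon$. For the lower bound, use Theorem 5.2 if $\nu\le\alpha$ and Theorem 5.7 otherwise. $\square$

## 6 Some Implementation Details

On a box, (3.1) reduces to a one-dimensional search, which also determines the active set:

- For $q<\infty$, the point $y+d$ is the projection onto the box of the vector with components $y_i-t\operatorname{sign}(c_i)|c_i|^{q-1}$, for some $t\ge0$.
- For $q=\infty$, variables are moved to their bounds in order of decreasing $|c_i|$, the last one possibly only part of the way.

Problem (2.2) is a semidefinite feasibility problem. On the successful event of Proposition 2.2, the matrix $E$ is strictly feasible for it. The index pattern $\ell\mapsto\ell-m$ is that of a Fenwick tree [12], so only $\mathcal O(J)$ points and matrices have to be stored.

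These matrices are dense, and Proposition 2.1 may require very short differences. Our results therefore concern evaluation counts. We make no claim about running time or finite precision, and we report no numerical experiments.

## 7 Conclusion

For a bounded and $\nu$-Hölder continuous Hessian, randomization lowers the exponent $2$ of [15] to $(2+\theta)/(1+\theta)$, where $\theta=\min\{\nu,1/2-1/q\}$, at the price of logarithmic factors. The improvement holds for every $q>2$ and every closed convex feasible set.

For $\nu\le1/2-1/q$, gradients are as effective in the worst case as derivatives of all orders, up to logarithms, and the bound is optimal already on boxes. For larger $\nu$, our proof of optimality uses polytopes with exponentially many vertices, and we do not claim optimality on boxes in that range. Nor do we claim that the bounds with a polynomial factor in $n$ are optimal.

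## References

1. Adil, D., Bullins, B., Sidford, A., Zhang, C.: Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786
2. Bandeira, A.S., Scheinberg, K., Vicente, L.N.: Convergence of trust-region methods based on probabilistic models. SIAM J. Optim. 24 (2014). (Background on trust-region methods with random models.)
3. Bergh, J., Löfström, J.: Interpolation Spaces: An Introduction. Springer (1976)
4. Birgin, E.G., Grapiglia, G.N., Marcondes, D.S.: Active-set Newton-MR methods for nonconvex optimization problems with bound constraints. arXiv:2508.20967
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184 (2020)
6. Cartis, C., Gould, N.I.M., Toint, P.L.: Universal regularization methods: varying the power, the smoothness and the accuracy. SIAM J. Optim. 29 (2019)
7. Cartis, C., Gould, N.I.M., Toint, P.L.: Evaluation Complexity of Algorithms for Nonconvex Optimization. SIAM (2022)
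8. Charikar, M., Chen, K., Farach-Colton, M.: Finding frequent items in data streams. Theor. Comput. Sci. 312 (2004)
9. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1. North-Holland (2001)
10. Devroye, L., Györfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer (1996)
11. Doikov, N., Grapiglia, G.N.: First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412
12. Fenwick, P.M.: A new data structure for cumulative frequency tables. Softw. Pract. Exp. 24 (1994)
13. Grapiglia, G.N., Nesterov, Y.: Regularized Newton methods for minimizing functions with Hölder continuous Hessians. SIAM J. Optim. 27 (2017)
14. Hamaguchi, H., Marumo, N., Takeda, A.: The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206
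15. Kimiaei, M.: An active set trust-region method for bound-constrained optimization. Bull. Iran. Math. Soc. 48 (2022)
16. Li, H., Lin, Z.: Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. In: ICML (2022)
17. Marumo, N., Takeda, A.: Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. Math. Program. (2024)
18. Mathé, P.: Random approximation of Sobolev embeddings. J. Complexity 7 (1991)
19. Mokhtari, A., Patitucci, F.: Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608
20. O'Neill, M., Wright, S.J.: A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. arXiv:1904.03563
21. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: STOC (2018)
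22. Wyner, A.D.: The common information of two dependent random variables. IEEE Trans. Inf. Theory 21 (1975)
23. Xie, Y., Wright, S.J.: Complexity of a projected Newton-CG method for optimization with bounds. arXiv:2103.15989
24. Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245
25. Zhou, D.: Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438
26. Zhou, D., Xu, P., Gu, Q.: Stochastic nested variance reduction for nonconvex optimization. J. Mach. Learn. Res. 21 (2020)
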